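# A short proof of a minimax theorem of Ricceri

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a real function on the product of a topological space $X$ and a convex set $Y$ in a real Hausdorff topological vector space. Suppose that $g$ is lower semicontinuous and inf-compact in $X$, and either concave, or continuous and quasi-concave, in $Y$. Ricceri proved that if $\sup_Y\inf_Xg<\inf_X\sup_Yg$, then some $g(\cdot,y)$ has two global minima. He later gave a more complete form of this result, which allows bounded perturbations that are small compared with the minimax gap. We prove the complete form directly, by maximizing $\inf_Xg$ over a polytope and then moving along a single segment. The proof uses no induction on the dimension, no earlier minimax theorem and no fixed point theorem.

&nbsp;

Throughout, $X$ denotes a non-empty topological space, with no separation axiom assumed, and $Y$ a non-empty convex subset of a real Hausdorff topological vector space. Our notation is that of [7].

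A real function is *inf-compact* when all its sets $\{h\le c\}$, $c\in\mathbf R$, are compact, and *quasi-concave* when all its sets $\{h\ge c\}$ are convex. Given $f:X\times Y\to\mathbf R$ and $S\subseteq Y$, we put
$$\alpha_f=\sup_Y\inf_Xf,\qquad \beta_f=\inf_X\sup_Yf,$$
and we write

- $f\in\mathcal A_S$ if $f(\cdot,y)$ is lower semicontinuous and inf-compact for every $y\in S$;
- $f\in\mathcal B$ if the functions $f(x,\cdot)$, $x\in X$, are all concave, or are all continuous and quasi-concave;
- $S\in\mathcal C_f$ if $\inf_X\sup_Sf=\beta_f$.

The following alternative is due to Ricceri ([6], Theorems 1.1 and 1.2).

**THEOREM A.** - *If $g\in\mathcal A_Y\cap\mathcal B$, then $\alpha_g=\beta_g$, or $g(\cdot,y^*)$ has at least two global minima for some $y^*\in Y$.*

This result was reached in stages. The case where $Y$ is an interval was treated in [4] (see also [9]). For functions concave and upper semicontinuous in $y$, Mosconi [3] obtained it in $\mathbf R^n$ from a study of superdifferentials, and this was carried over to infinite dimensions in [5].

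The only proof of the full statement known to us is the one in [6]. It takes the interval theorem of [4] as its starting point, and that theorem itself rests on a joint semicontinuity lemma ([6], Remark 2.1). It then passes to simplices by induction on the dimension. At each step it builds a partial supremum and checks, by a saddle point argument and a connectedness argument, that the interval theorem applies to it. Two exhaustion arguments finally give the quasi-concave and the concave cases.

The main result of [7], Theorem 1 below, is deduced there from Theorem A, and so depends on this whole chain. Our purpose is to prove it from scratch. Besides basic properties of compact sets and semicontinuous functions, we need only the following textbook facts ([8], Theorems 6.1, 6.2 and 10.1). If $Q$ is a non-empty finite-dimensional convex set, then its relative interior $T$ is non-empty and convex, and contains $(1-t)y+tu$ whenever $y\in Q$, $u\in T$ and $0<t\le1$. Moreover, every concave function $Q\to\mathbf R$ is continuous on $T$.

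Some of our ideas have earlier sources. The reduction to polytopes and the passage to the relative interior both occur in [6]. Maximizing $\inf_Xg$ and perturbing the maximum point along a segment is a classical way of finding saddle points of convex-concave functions ([1], Chapter VI, proof of Proposition 2.1). Arguments along a segment also underlie Komiya's proof of Sion's theorem [2]. What we add is the choice of the point $y_s$ in Step 2, together with Step 3. These make the classical approach work under quasi-concavity alone, in all dimensions at once.

**THEOREM 1** ([7], Theorem 1). - *Let $f:X\times Y\to\mathbf R$ and $\psi:Y\to\mathbf R$ satisfy $f+\psi\in\mathcal B$ and $\alpha_{f+\psi}<\beta_{f+\psi}$. Let $S\in\mathcal C_{f+\psi}$ be convex, let $\varphi:X\to\mathbf R$ be bounded, and let $\lambda>0$. Suppose that $\lambda f+\varphi\in\mathcal A_S$ and*
$$\lambda>\frac{2\sup_X|\varphi|}{\beta_{f+\psi}-\alpha_{f+\psi}},\tag{1}$$
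*the quotient being $0$ if its denominator is infinite.*

*Then $\lambda f(\cdot,y^*)+\varphi$ has at least two global minima for some $y^*\in S$.*

PROOF. For $x\in X$ and $y\in S$, put
$$g(x,y)=\lambda\big(f(x,y)+\psi(y)\big)+\varphi(x),\qquad m(y)=\inf_{x\in X}g(x,y).$$
The function $g(\cdot,y)$ differs from $\lambda f(\cdot,y)+\varphi$ by a constant. So it has the same global minima, it is lower semicontinuous and inf-compact, and it attains its infimum. Each $g(x,\cdot)$ is quasi-concave, and is also concave or continuous.

We say that a set $T\subseteq S$ *exceeds* a real number $c$ if for every $x\in X$ there is $y\in T$ with $g(x,y)>c$. This means that the closed compact sets $\{x:g(x,y)\le c\}$, $y\in T$, have empty intersection. Therefore:

$(*)$ *If $T$ exceeds $c$, then so does some finite subset of $T$.*

By (1), we can fix $r\in\mathbf R$ with
$$\lambda\alpha_{f+\psi}+\sup_X|\varphi|<r<\lambda\beta_{f+\psi}-\sup_X|\varphi|.$$
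The first inequality gives $m<r$ on $S$. Since $S\in\mathcal C_{f+\psi}$, the second shows that $S$ exceeds $r$.

*Step 1. There is a compact convex set $P\subseteq S$ which exceeds $r$ and on which every $g(x,\cdot)$ is continuous.*

By $(*)$, some finite set $F\subseteq S$ exceeds $r$. Let $T$ be the relative interior of $\operatorname{conv}(F)$. Every $g(x,\cdot)$ is continuous on $T$. Also, $T$ exceeds $r$: if $y\in F$, $g(x,y)>r$ and $u\in T$, then concavity or continuity gives $g(x,(1-t)y+tu)>r$ for small $t>0$. By $(*)$ again, some finite subset of $T$ exceeds $r$. We take its convex hull as $P$.

*Step 2. Choice of $y^*$.*

On $P$, the function $m$ is an infimum of continuous functions, so it is upper semicontinuous. Let $y_0$ maximize $m$ over $P$, put $\mu=m(y_0)$, and let $x_0$ be a global minimum of $g(\cdot,y_0)$. Since $\mu<r$, there is $y_1\in P$ with $g(x_0,y_1)>\mu$. Put $y_t=(1-t)y_0+ty_1$. By the maximality of $\mu$ and the quasi-concavity of $g(x_0,\cdot)$,
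$$m(y_t)\le\mu\le g(x_0,y_t)\qquad\text{for all } t\in[0,1].\tag{2}$$
The set
$$I=\{t\in[0,1]: g(x_0,y_t)\le g(x,y_t)\ \text{ for all } x\in X\}$$
is closed and contains $0$. It does not contain $1$, because $m(y_1)\le\mu<g(x_0,y_1)$. Let $s=\max I<1$ and $y^*=y_s$. Then $x_0$ is a global minimum of $g(\cdot,y_s)$, and (2) gives $m(y_s)=\mu$.

*Step 3. The function $g(\cdot,y_s)$ has a second global minimum.*

Suppose not. Then
$$g(x,y_s)>\mu\qquad\text{for all } x\ne x_0.\tag{3}$$
It follows that the set $\{y_t:s<t\le1\}$ exceeds $\mu$: for $x=x_0$ take $t=1$, and for $x\neq x_0$ take $t$ close to $s$, using (3) and continuity. By $(*)$, finitely many values $t\in\,]s,1]$ suffice. Let $\tau$ be the least of them.

For each $x\ne x_0$, there is thus $t\ge\tau>s$ with $g(x,y_t)>\mu$. By quasi-concavity, (3) and (2),
$$g(x,y_\tau)\ge\min\{g(x,y_s),\,g(x,y_t)\}>\mu\ge m(y_\tau).$$
So $g(\cdot,y_\tau)$ can attain its infimum only at $x_0$. Hence $\tau\in I$, which contradicts $\tau>s$. $\triangle$

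**REMARK 1.** Theorem A was not used above. It follows from Theorem 1 by taking $f=g$, $\psi=0$, $\varphi=0$, $\lambda=1$ and $S=Y$.

**REMARK 2.** The proof allows the alternative in the definition of $\mathcal B$ to depend on $x$. It is enough that each single function $f(x,\cdot)+\psi$ be either concave, or continuous and quasi-concave.

**REMARK 3.** One cannot in general stop at $y_0$. Let $X=\{a,b\}$ be discrete, let $S=Y=[0,1]$, and put
$$g(a,y)=\max\{0,2y-1\},\qquad g(b,y)=1-2y.$$
Then $\alpha_g=0<1=\beta_g$, and every point of $[0,\frac12]$ maximizes $m$. However, $g(\cdot,y)$ has two global minima only for $y=\frac12$.

In the compact case, the proof also tells us where to look for $y^*$.

**COROLLARY 1.** - *In addition to the hypotheses of Theorem 1, suppose that $S$ is compact and that $f(x,\cdot)+\psi$ is continuous on $S$ for every $x\in X$.*

*Then $y^*$ can be chosen among the global maxima in $S$ of the function*
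$$y\to\lambda\psi(y)+\inf_{x\in X}\big(\lambda f(x,y)+\varphi(x)\big).$$

PROOF. This function is $m$. In Step 1 we may take $P=S$, and then Step 2 gives $m(y^*)=\mu=\max_Sm$. $\triangle$

For completeness, we recall how Theorem 1 yields the result on farthest points announced in the abstract of [7]. The deduction is the one given there.

**COROLLARY 2** ([7], Corollary 1). - *In a normed space, let $X$ be a compact set with at least two points, $Y$ a convex set with $X\subseteq\overline Y$, and $S$ a dense convex subset of $Y$. Let $\gamma:X\to\mathbf R$ be bounded and upper semicontinuous, and let $\lambda>4\sup_X|\gamma|/\operatorname{diam}(X)$.*

*Then, for some $y^*\in S$, the function $x\to\gamma(x)+\lambda\|x-y^*\|$ attains its maximum over $X$ at two or more points.*

PROOF. Take $f(x,y)=-\|x-y\|$, $\psi=0$ and $\varphi=-\gamma$. Then $f\in\mathcal B$ and $\lambda f+\varphi\in\mathcal A_S$. Since $X\subseteq\overline S$, we have $\inf_X\sup_Sf=\beta_f=0$. The triangle inequality gives $\alpha_f\le-\frac12\operatorname{diam}(X)$. Thus (1) holds and Theorem 1 applies. $\triangle$

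&nbsp;

**References**

[1] I. EKELAND and R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[2] H. KOMIYA, *Elementary proof for Sion's minimax theorem*, Kodai Math. J., **11** (1988), 5-7.

[3] S. J. N. MOSCONI, *A differential characterisation of the minimax inequality*, J. Convex Anal., **19** (2012), 185-199.

[4] B. RICCERI, *Multiplicity of global minima for parametrized functions*, Rend. Lincei Mat. Appl., **21** (2010), 47-57.

[5] B. RICCERI, *A strict minimax inequality criterion and some of its consequences*, Positivity, **16** (2012), 455-470.

[6] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[7] B. RICCERI, *A more complete version of a minimax theorem*, Appl. Anal. Optim., **5** (2021), 251-261; arXiv:2104.00069. Statements are numbered here as in the arXiv version.

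[8] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[9] H. TUY, *A new topological minimax theorem with application*, J. Global Optim., **50** (2011), 371-378.
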